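\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand*{\1}{\mathbf{1}}
\newcommand*{\La}{\mathcal{L}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\X}{\mathcal{X}}
\newcommand*{\D}{\mathcal{D}}
\newcommand*{\tr}{\mathsf{T}}
\newcommand*{\xo}{x_{\mathrm{opt}}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Self-Healing First-Order Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Donato Ridgley, Freeman, and Lynch that two small linear matrix inequalities certify linear convergence of their self-healing distributed optimization algorithms. The existing proofs solve for a fixed point, show that fixed points are optimal, and then apply a Lyapunov argument. We show that the Lyapunov inequality can do all of this work: used once, it produces an optimal fixed point, and used again, it gives the rate and uniqueness. The only tools are the Pythagorean theorem and a dimension count. We also show by example that a later change to the constant in the theorem is necessary.
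\end{abstract}

\section{Introduction}

This paper concerns a network of $n$ agents who seek the minimizer
\begin{equation}
\xo=\argmin_\theta \sum_{i=1}^n f_i(\theta),
\end{equation}
where agent $i$ can evaluate only $\nabla f_i$ and can exchange messages only with its neighbors. Many algorithms for this problem are correct only while their state lies in a particular subspace, so a single fault can leave a permanent error. Donato Ridgley, Freeman, and Lynch \cite{drfl21} introduced \emph{self-healing} algorithms, which communicate one variable per step and converge from every initial state. Their main theorem \cite[Thm.~2]{drfl21} states that feasibility of two linear matrix inequalities (LMIs) implies convergence with a linear rate $\rho$.

Results of this kind go back to Lessard, Recht, and Packard \cite{lrp16}, and were developed for networks in \cite{shl17,svl20,vl20}. Their proofs have two stages. The first supplies an optimal fixed point, and the second shows that the distance to it decays. In \cite{drfl21}, the first stage is a separate theorem, which proves that all fixed points are optimal and constructs one from the pseudoinverse of the graph Laplacian. The second stage is a citation of \cite[Thm.~4]{lrp16}. The sequel \cite{drfl23} contains the simplest complete proof that we know. It keeps the first stage and writes out the second, using a sector lemma for the Laplacian, Kronecker products of the LMIs, and a telescoping sum.

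Here we remove the first stage. We prove the Lyapunov inequality for the linear part of the algorithm, with the gradient replaced by a free input, so that no fixed point is needed to state it. The equations for an optimal fixed point form a \emph{square} linear system. A nonzero solution of the homogeneous system would be a state at which the Lyapunov function fails to decrease. The system is therefore solvable, and we never have to solve it.

The Lyapunov function is that of Sundararajan, Van Scoy, and Lessard \cite{svl20}, and the computation in Lemma~\ref{lem:step} is the one in \cite{svl20,vl20,drfl23}, in lighter notation. Our contribution is to obtain the fixed point from that computation. The principle that a stable loop with an integrator must have the right steady state is classical in output regulation \cite{fra77}; see \cite{msji26} for regulator equations in the analysis of optimization algorithms. Contraction arguments such as those in \cite{kemd25} compare arbitrary pairs of trajectories and need incremental bounds on the gradients. Such bounds are not assumed in \cite{drfl21}, and we do not use them.

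\section{Preliminaries and Main Results}

\subsection{Notation and terminology}

Let $\1\in\R^n$ be the vector of ones, and put $\Pi=\frac1n\1\1^\tr$ and $J=I-\Pi$. A network signal is an element of $\X=\R^{n\times d}$ whose $i$th row belongs to agent $i$, and $\nabla F(x)$ is the signal with rows $\nabla f_i(x_i)$. Superscripts are time indices. The \emph{disagreement subspace} is $\D=\{a\in\X:\Pi a=0\}$. Signals and pairs of signals carry the Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. For $T\succ0$ we write $\cond(T)=\lambda_{\max}(T)/\lambda_{\min}(T)$, and $[\star]^\tr SB$ abbreviates $B^\tr SB$.

For a symmetric $S\in\R^{2\times2}$ and real arrays $a,b$ of equal size, define
\begin{equation}
S(a,b)=S_{11}\|a\|^2+2S_{12}\langle a,b\rangle+S_{22}\|b\|^2 .
\end{equation}
This is the quadratic form of $S$, summed over the entries of $a$ and $b$. Since $\Pi$ and $J$ are complementary orthogonal projections, signals satisfy the Pythagorean identity
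\begin{equation}\label{eq:pyth}
S(a,b)=S(\Pi a,\Pi b)+S(Ja,Jb).
\end{equation}

The network is a weighted digraph with Laplacian $\La\in\R^{n\times n}$, so $\La\1=0$. Set $\sigma=\|J-\La\|_2$. Given $0<m\le L$, let
\[
M_0=\begin{bmatrix}-2mL&L+m\\L+m&-2\end{bmatrix},\quad
M_1=\begin{bmatrix}\sigma^2-1&1\\1&-1\end{bmatrix}.
\]

\subsection{Assumptions}

We work under the assumptions of \cite{drfl21}.

\begin{itemize}
\item[\textbf{(A1)}] We have $\sum_i\nabla f_i(\xo)=0$, and for all $i$ and $\theta\in\R^{1\times d}$,
\[
M_0\big(\theta-\xo,\ \nabla f_i(\theta)-\nabla f_i(\xo)\big)\ge0 .
\]
\item[\textbf{(A2)}] The digraph is strongly connected.
\item[\textbf{(A3)}] Its weights are balanced: $\1^\tr\La=0$.
\item[\textbf{(A4)}] $\sigma<1$.
\end{itemize}

Write $x^\star=\1\xo$ and $u^\star=\nabla F(x^\star)$. Then (A1), summed over the agents, gives $u^\star\in\D$ and
\begin{equation}\label{eq:sector}
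M_0\big(x-x^\star,\ \nabla F(x)-u^\star\big)\ge0\quad\text{for all }x\in\X .
\end{equation}
From $\La\1=0$ and (A3) we have $\La J=\La=J\La$.

\subsection{Results}

The sections below establish the following.

\smallskip\noindent\textbf{Convergence:} the LMIs of \cite{drfl21} imply that there is a unique fixed point, that it is optimal, and that it attracts every trajectory with rate $\rho$ (Theorem~\ref{thm:main}). The proof invokes no result from the papers cited above.

\smallskip\noindent\textbf{The constant:} we prove the error bound with the matrix $T=P\otimes\Pi+Q\otimes J$ of \cite[Thm.~2]{drfl23}. The earlier statement \cite[Thm.~2]{drfl21} has $P\otimes I$ in place of $P\otimes\Pi$. This is a misprint, and Section~\ref{sec:const} shows that the bound can fail if it is read literally.

\section{Self-Healing Distributed\\ Optimization Algorithms}

\subsection{The iteration}

Fix real parameters $\alpha,\delta,\zeta,\eta$. (In \cite{drfl21}, $\zeta$ and $\eta$ are computed from parameters $\beta,\gamma,\delta$ and satisfy $\zeta\eta=\beta$. We allow arbitrary values.) Starting from any $w_1^0,w_2^0\in\X$, Algorithm~1 of \cite{drfl21} performs
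\begin{equation}\label{eq:alg}
\begin{aligned}
v^k&=\La(\delta w_1^k+\eta w_2^k), & x^k&=w_1^k-v^k,\\
w_1^{k+1}&=w_1^k-\alpha\nabla F(x^k)-\zeta v^k, & w_2^{k+1}&=w_2^k+x^k .
\end{aligned}
\end{equation}
Row $i$ of $x^k$ is the estimate of $\xo$ held by agent $i$.

\subsection{Projection onto the disagreement subspace}

The average of $w_2^k$ may grow without bound, so \cite{drfl21} studies $\hat w_2^k=Jw_2^k$ instead. For $w=(w_1,\hat w_2)\in\X\times\X$ and a free input $u\in\X$, define the \emph{linear} maps
\begin{equation}\label{eq:maps}
\begin{gathered}
y(w)=\delta w_1+\eta\hat w_2,\qquad v(w)=\La y(w),\\
x(w)=w_1-v(w),\\
\Phi(w,u)=\big(w_1-\alpha u-\zeta v(w),\ J(\hat w_2+x(w))\big).
\end{gathered}
\end{equation}
The closed-loop system of \cite{drfl21} is then
\begin{equation}\label{eq:Gm}
G_m:\qquad w^{k+1}=\Phi\big(w^k,\nabla F(x(w^k))\big).
\end{equation}
Because $\La J=\La$, every run of \eqref{eq:alg} gives a trajectory $w^k=(w_1^k,Jw_2^k)$ of $G_m$ with $x(w^k)=x^k$.

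\section{Stability and Convergence Rates}

\subsection{The matrix inequalities}

Let $P,Q\in\R^{2\times2}$ be symmetric positive definite, and let $\lambda_0,\lambda_1,\rho\ge0$. With the output matrices read from $G_m$, the two LMIs of \cite{drfl21} are
\begin{gather}
[\star]^\tr\diag(P,-\rho^2P,\lambda_0M_0)
\left[\begin{smallmatrix}
1&0&-\alpha\\0&0&0\\1&0&0\\0&1&0\\1&0&0\\0&0&1
\end{smallmatrix}\right]\preceq0,\label{eq:LMI1}\\
[\star]^\tr\diag(Q,-\rho^2Q,\lambda_0M_0,\lambda_1M_1)
\left[\begin{smallmatrix}
1&0&-\alpha&-\zeta\\1&1&0&-1\\1&0&0&0\\0&1&0&0\\
1&0&0&-1\\0&0&1&0\\\delta&\eta&0&0\\0&0&0&1
\end{smallmatrix}\right]\preceq0.\label{eq:LMI2}
\end{gather}
Written as quadratic forms, they say that for all scalars $a,b,u,v$,
\begin{equation}\label{eq:C}
P(a-\alpha u,\,0)+\lambda_0M_0(a,u)\le\rho^2P(a,b)
\end{equation}
and
\begin{multline}\label{eq:D}
Q(a-\alpha u-\zeta v,\ a+b-v)+\lambda_0M_0(a-v,\,u)\\
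+\lambda_1M_1(\delta a+\eta b,\,v)\le\rho^2Q(a,b).
\end{multline}
Summing over entries, the same inequalities hold for $a,b,u,v\in\X$.

\subsection{A one-step inequality}

Following \cite{svl20}, put
\begin{equation}
V(w)=P(\Pi w_1,\Pi\hat w_2)+Q(Jw_1,J\hat w_2).
\end{equation}
This is the quadratic form of $T=P\otimes\Pi+Q\otimes J\succ0$, summed over the $d$ columns, so
\begin{equation}\label{eq:equiv}
\lambda_{\min}(T)\|w\|^2\le V(w)\le\lambda_{\max}(T)\|w\|^2 .
\end{equation}

\begin{lemma}\label{lem:step}
Suppose \eqref{eq:LMI1} and \eqref{eq:LMI2} hold. If $w\in\X\times\X$ and $u\in\X$ satisfy $M_0(x(w),u)\ge0$, then
\[
V(\Phi(w,u))\le\rho^2V(w).
\]
\end{lemma}

\begin{proof}
Write $x,y,v$ for $x(w),y(w),v(w)$. Since $v\in\D$, we have $\Pi x=\Pi w_1$ and $Jx=Jw_1-v$. Evaluate \eqref{eq:C} at $(\Pi w_1,\Pi\hat w_2,\Pi u)$ and \eqref{eq:D} at $(Jw_1,J\hat w_2,Ju,v)$, and add. The two $M_0$ terms combine by \eqref{eq:pyth}, giving
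\[
V(\Phi(w,u))+\lambda_0M_0(x,u)+\lambda_1M_1(Jy,v)\le\rho^2V(w).
\]
Here $M_0(x,u)\ge0$ by hypothesis, and
\[
M_1(Jy,v)=\sigma^2\|Jy\|^2-\|Jy-v\|^2\ge0
\]
because $Jy-v=(J-\La)Jy$.
\end{proof}

\subsection{Fixed point and convergence}

\begin{theorem}\label{thm:main}
Let $0\le\rho<1$, and suppose \eqref{eq:LMI1} and \eqref{eq:LMI2} hold for some $P,Q\succ0$ and $\lambda_0,\lambda_1\ge0$. Then $G_m$ has a unique fixed point $w^\star$, it satisfies $x(w^\star)=\1\xo$, and every trajectory of $G_m$ obeys
\begin{equation}\label{eq:main}
\|w^k-w^\star\|\le\sqrt{\cond(T)}\,\rho^k\,\|w^0-w^\star\|
\end{equation}
for all $k\ge0$. Consequently, from any initialization of \eqref{eq:alg}, every estimate $x_i^k$ converges to $\xo$ with linear rate $\rho$.
\end{theorem}

\begin{proof}
For $w\in\X\times\D$, definition \eqref{eq:maps} reads
\begin{equation}\label{eq:stat}
\Phi(w,u)-w=\big(-\alpha u-\zeta v(w),\ Jx(w)\big).
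\end{equation}
Consider the linear map $K(w)=(x(w),\zeta v(w))$ from $\X\times\D$ to itself. If $K(w)=0$, then $\Phi(w,0)=w$ by \eqref{eq:stat}, so Lemma~\ref{lem:step} with $u=0$ gives $V(w)\le\rho^2V(w)$, and $w=0$. Thus $K$ is injective, hence onto. Choose $w^\star$ with
\[
K(w^\star)=(x^\star,-\alpha u^\star).
\]
Then $x(w^\star)=x^\star$, and $\Phi(w^\star,u^\star)=w^\star$ by \eqref{eq:stat}. Since $u^\star=\nabla F(x^\star)$, this is a fixed point of $G_m$.

Along any trajectory, write $x^k=x(w^k)$. By linearity, $x(w^k-w^\star)=x^k-x^\star$ and
\[
w^{k+1}-w^\star=\Phi\big(w^k-w^\star,\ \nabla F(x^k)-u^\star\big).
\]
By \eqref{eq:sector}, Lemma~\ref{lem:step} applies again and gives
\[
V(w^{k+1}-w^\star)\le\rho^2V(w^k-w^\star).
\]
Iterating and using \eqref{eq:equiv} proves \eqref{eq:main}. Any fixed point is a constant trajectory, so it equals $w^\star$. Finally, $x^k-x^\star$ is a fixed linear function of $w^k-w^\star$, so it is $O(\rho^k)$.
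\end{proof}

\begin{remark}
The proof never divides by $\alpha$, $\zeta$, or $\eta$, whereas the fixed-point arguments of \cite{drfl21,drfl23} divide by all three. It also makes no use of (A2) or (A4). Whatever nondegeneracy is needed is already enforced by the LMIs. For example, \eqref{eq:D} at $(0,1,0,0)$ forces $\eta\ne0$ and $\sigma<1$ when $\rho<1$.
\end{remark}

\begin{remark}
The range of $\rho$ is left implicit in \cite{drfl21} and is $(0,1)$ in \cite{drfl23}. Although it no longer expresses convergence, \eqref{eq:main} also holds for $\rho\ge1$ under the condition $\zeta\eta\ne0$ that the fixed point of \cite{drfl21} requires. Only the injectivity of $K$ needs another argument. If $K(w)=0$, then $w_1=v(w)=0$, so $\La\hat w_2=0$. Hence $\|\hat w_2\|=\|(J-\La)\hat w_2\|\le\sigma\|\hat w_2\|$, and $\hat w_2=0$ by (A4).
\end{remark}

\begin{remark}
The separate fixed-point theorem \cite[Thm.~1]{drfl21}, which does not assume the LMIs, is not needed above but is easily recovered when $\alpha\zeta\eta\neq0$. The previous remark gives existence. At any fixed point, $\hat w_2\in\D$, so \eqref{eq:stat} gives $Jx=0$ and $\Pi u=0$, where $u=\nabla F(x)$. Thus $x-x^\star$ is orthogonal to $u-u^\star$, and \eqref{eq:sector} yields $0\le-2mL\|x-x^\star\|^2$, that is, $x=x^\star$.
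\end{remark}

\section{The Constant in the Error Bound}\label{sec:const}

This section is not part of the proof of Theorem~\ref{thm:main}. It explains why we use $T$ and not the matrix $T_0=P\otimes I+Q\otimes J$ printed in \cite{drfl21}. For $n\ge2$,
\[
\cond(T_0)=\lambda_{\max}(P+Q)/\lambda_{\min}(P).
\]

\subsection{An example}

Take $n=2$, $d=1$, $\La=J$, and $f_i(\theta)=\theta^2/2$, so that $\sigma=0$ and $m=L=1$. Let $\alpha=\zeta=1$ and $\delta=\eta=\frac12$. This corresponds to the choice $\beta=\delta=\frac12$, $\gamma=1$ tested in \cite{drfl21}. We claim that the LMIs hold with
\[
\rho^2=\tfrac13,\quad P=9I,\quad
Q=\begin{bmatrix}2&1\\1&1\end{bmatrix},\quad
\lambda_0=\tfrac92,\quad\lambda_1=8 .
\]
Here $M_0(x,u)=-2(x-u)^2$ and $M_1(y,v)=-(y-v)^2$, while $Q(a,b)=a^2+(a+b)^2$. The left side of \eqref{eq:C} is zero, so \eqref{eq:C} holds. With $y=(a+b)/2$, $e=a-u-v$, and $r=y-v$, the left side of \eqref{eq:D} is
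\[
(y+e+r)^2-8e^2-8r^2\le\tfrac43y^2\le\tfrac13Q(a,b).
\]
The first inequality is Cauchy--Schwarz with weights $\frac34+\frac18+\frac18=1$. This proves the claim.

For these data, $G_m$ is the map $(w_1,\hat w_2)\mapsto(0,\frac12J(w_1+\hat w_2))$, whose only fixed point is $0$. With $s=(1,-1)^\tr$, it sends $w^0=(s,s)$ to $w^1=(0,s)$, so $\|w^1\|^2=\frac12\|w^0\|^2$. But $\lambda_{\max}(Q)<\operatorname{trace}Q=3$, so
\[
\cond(T_0)\,\rho^2<\tfrac{12}{9}\cdot\tfrac13=\tfrac49<\tfrac12 .
\]
Hence \eqref{eq:main} fails at $k=1$ if $T$ is replaced by $T_0$.

\subsection{When the printed constant is valid}

If $\lambda_{\min}(P)\le\lambda_{\min}(Q)$, then $\cond(T)\le\cond(T_0)$, so Theorem~\ref{thm:main} gives the bound exactly as printed in \cite{drfl21}. Any solution of the LMIs can be adjusted to meet this condition without changing $\rho$. Indeed, setting $b=0$ in \eqref{eq:C} shows that $P$ may be replaced by $\diag(P_{11},\varepsilon)$ for any $\varepsilon>0$. So whenever the LMIs are feasible, the printed bound holds for some solution, although it need not hold for every solution.

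\section{Summary and Future Work}

We proved the convergence theorem for self-healing distributed optimization from a single inequality. Applied with zero input, it shows that the equations for an optimal fixed point are solvable. Applied to the gradient error, it gives the linear rate and uniqueness. No preliminary fixed-point theorem or Laplacian pseudoinverse is needed.

We have treated a fixed graph with reliable links, which is the setting of \cite[Thm.~2]{drfl21}. It would be interesting to know whether the same dimension count can replace the explicit fixed-point conditions imposed on the broader algorithm classes of \cite{svl20,vl20}, or shorten the packet-loss analysis of \cite{drfl23}.

\end{document}
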